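\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sph}{\widehat{\mathbb{C}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A short proof of Dimitriou's boundary value reduction for partially homogeneous nearest-neighbour random walks in the quarter plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimitriou reduced the stationary analysis of a partially homogeneous nearest-neighbour random walk in the quarter plane to two matrix functional equations, a Riemann boundary value problem and a finite linear system. We give a short, self-contained proof of this reduction. The walk is assumed irreducible and positive recurrent. In its homogeneous region, the drift must have a negative component, and it must be possible to decrease each coordinate and their sum. These conditions are weaker than those used in the original argument. We replace the kernel contours, the conformal welding theorem and the associated integral equation by three rectangles of equal height. The Riemann problem is then posed on the unit circle, and no distinction is needed according to the South-West step or the sign of the index. We also prove that the resulting linear system has exactly one normalized solution.
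\end{abstract}

\section{Introduction}
Consider a Markov chain on $S=\mathbb{Z}_+^2$ that jumps from $n=(n_1,n_2)$ to $n+(i,j)$, $i,j\in\{-1,0,1\}$, with probability $p_{i,j}(n)$. It is called \textit{partially homogeneous} if, for some integers $N_1,N_2\geq2$,
\begin{equation}\label{ph}
p_{i,j}(n_1,n_2)=p_{i,j}\big(\min(n_1,N_1),\min(n_2,N_2)\big).
\end{equation}
The two thresholds cut $S$ into a finite corner, two strips and a homogeneous quadrant:
\[
\begin{array}{ll}
S_a=\{n_1<N_1,\ n_2<N_2\},&S_b=\{n_1\geq N_1,\ n_2<N_2\},\\
S_c=\{n_1<N_1,\ n_2\geq N_2\},&S_d=\{n_1\geq N_1,\ n_2\geq N_2\}.
\end{array}
\]
Such chains describe two queues whose parameters react to the queue lengths up to given levels. The main result of Dimitriou \cite{dim} reduces the computation of their stationary distribution to two matrix functional equations, a non-homogeneous Riemann boundary value problem and finitely many linear equations. Our aim is to prove it from textbook complex analysis alone, under the drift and non-degeneracy conditions (A), (B) of Section \ref{mod}. These hold whenever the argument of \cite{dim} applies.

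\subsection{Related work}
The analytic study of walks in the quarter plane goes back to Malyshev \cite{mal} and to Fayolle and Iasnogorodski \cite{fi}; the standard accounts are \cite{cb,fim}. Fayolle, King and Mitrani \cite{fkm} treated partially homogeneous walks without diagonal steps, by a boundary value problem and a linear system. A related threshold model is solved in \cite{gt}. Diagonal steps were included in \cite{dim}.

The proof in \cite{dim} follows Cohen and Boxma \cite[Chapter II.3]{cb}. It parametrizes zeros of the kernel with $|x|=|y|$, and needs the two resulting contours to be simple and smooth. A conformal welding theorem then supplies a third contour, which is found from a nonlinear singular integral equation. Walks without a South-West step require a separate analysis with three subcases. For such walks, \cite[Appendix B]{dim} offers a second route based on \cite{fim}. That route describes the images of two slits and maps their interiors onto the disc by Theodorsen's equation.

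Our tools come from a third tradition. The use of an elliptic integral as a parameter on the kernel curve, and the continuation of the unknown functions by two reflections, are due to Malyshev; see \cite[Chapter 3]{fim} and \cite{kr}. Our variable $z$ is a form of the conformal gluing function of \cite{fim,ras}, which is pictured as a map through a rectangle in \cite{surv}. In that literature one first builds the Riemann surface of the kernel, and uniformizes it separately in genus one and genus zero; see also \cite{dhrs}.

\subsection{Our contribution}
The reduction, and the idea of eliminating the strips, belong to \cite{fkm,dim}. What we add is a shorter way through the proof.
\begin{itemize}
\item The Schwarz--Christoffel formula turns a half-plane in $x$ and a half-plane in $y$ into two overlapping rectangles of equal height. Their intersection, mapped back to a half-plane, gives the variable of the Riemann problem. No kernel contour, welding theorem, integral equation or discussion of the genus is needed.
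\item We allow extra poles in the Riemann problem, so that its index is never negative. All the remaining conditions then take one form: the generating functions of the strips have no poles in the closed unit disc.
\item One elementary fact about Markov chains (Lemma \ref{uniq}) shows that the matrix equations are non-singular, that the Riemann problem is non-degenerate, and that the linear system determines the stationary distribution. In \cite{dim}, the independence of the final equations is stated without proof.
\end{itemize}
We consider nearest-neighbour walks only. The adaptation to longer jumps suggested in \cite[Section 4.1]{dim} is not addressed.

Section \ref{mod} fixes the assumptions, and Section \ref{ana} states and proves the theorem. Appendix \ref{app} records the classical mapping facts that we use.

\section{Model description}\label{mod}
The chain satisfies \eqref{ph}, and steps that would leave $S$ have probability zero. We assume that it is irreducible and positive recurrent, with transition matrix $T$ and stationary distribution $\pi$. Put $p_{i,j}=p_{i,j}(N_1,N_2)$, $E_x=\sum i\,p_{i,j}$ and $E_y=\sum j\,p_{i,j}$. We make two assumptions, both about $S_d$ only.
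\begin{itemize}
\item[(A)] $E_x<0$ or $E_y<0$.
\item[(B)] Each of the half-planes $i<0$, $j<0$, $i+j<0$ contains a step $(i,j)$ with $p_{i,j}>0$.
\end{itemize}

\begin{remark}
Both assumptions hold if $E_x<0$ and $E_y<0$, the setting in which \cite[Section 3.2]{dim} constructs its contour. The preliminary kernel results there assume only $E_x+E_y<0$. This already gives (A) and the third part of (B). The first two parts of (B) are necessary for the matrices inverted in \cite[Section 3.1]{dim} to be non-singular.
\end{remark}

To a summable $\mu:S\to\mathbb{C}$ we attach the vector $w=(\mu(n))_{n\in S_a}$ and the generating functions
\begin{gather*}
g_k(x)=\sum_{n_1\geq N_1}\mu(n_1,k)x^{n_1-N_1}\quad(0\leq k<N_2),\qquad
h_k(y)=\sum_{n_2\geq N_2}\mu(k,n_2)y^{n_2-N_2}\quad(0\leq k<N_1),\\
g(x,y)=\sum_{n\in S_d}\mu(n)x^{n_1-N_1}y^{n_2-N_2}.
\end{gather*}
They are continuous for $|x|,|y|\leq1$ and holomorphic in the interior. We also use the polynomials
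\[
R_n(x,y)=xy\Big(1-\sum_{i,j}p_{i,j}(n)x^iy^j\Big).
\]
The \textit{kernel} is $R=R_{(N_1,N_2)}$. The Riemann sphere is denoted by $\sph$, and the set $|z|\geq1$ includes $\infty$.

\section{Analysis}\label{ana}
\begin{theorem}\label{main}
Let an irreducible, positive recurrent nearest-neighbour walk satisfy \eqref{ph}, (A) and (B). Let $w,g_k,h_k,g$ be attached to $\pi$, and put $f=g_{N_2-1}$, $\tilde f=h_{N_1-1}$.
\begin{enumerate}
\item[(i)] \textbf{Matrix equations.} The system \eqref{mat} and its mirror image are non-singular. They express all $g_k,h_k$ in terms of $f,\tilde f,w$ by \eqref{elim}, and \eqref{fun} then gives $g$.
\item[(ii)] \textbf{Riemann problem.} There are univalent meromorphic functions $X$ on $|z|\leq1$ and $Y$ on $|z|\geq1$, with $R(X,Y)=0$ on $|z|=1$, and non-zero polynomials $q_1,q_2$, all constructed from the transition probabilities, with the following property. After meromorphic continuation of $f$ and $\tilde f$, the functions
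\begin{equation}\label{Fpm}
F^+(z)=q_1(z)f(X(z)),\qquad F^-(z)=q_2(1/z)\tilde f(Y(z))
\end{equation}
solve the non-homogeneous Riemann problem \eqref{rp} on the unit circle, of index $\chi\geq0$. They are given by the Cauchy integral formulas \eqref{sol}, in terms of $w$ and a polynomial $\Pi$ of degree at most $\chi$.
\item[(iii)] \textbf{Linear system.} For arbitrary $(w,\Pi)$, formulas \eqref{sol}, \eqref{Fpm} and \eqref{elim} define functions $g_k,h_k$ meromorphic near the closed unit disc. The absence of poles in that disc is a finite homogeneous linear system in $N_1N_2+\chi+1$ unknowns. Exactly one of its solutions satisfies the normalization \eqref{norm}, and this solution gives $\pi$.
\end{enumerate}
\end{theorem}

The proof has three steps.
\begin{description}
\item[Step 1.] We eliminate the strips, which leaves one relation between $f(x)$ and $\tilde f(y)$ on the curve $R=0$ (subsection \ref{gen}).
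\item[Step 2.] We construct $X$ and $Y$ from three rectangles (subsection \ref{ker}).
\item[Step 3.] We solve the Riemann problem, and show that its solutions without poles are exactly those coming from multiples of $\pi$ (subsection \ref{solu}).
\end{description}

\subsection{Generating functions and the functional equation}\label{gen}
We begin with a standard fact, in a form that will be used three times.

\begin{lemma}\label{uniq}
Let $\mu:S\to\mathbb{C}$ be summable, with $\mu(n)=(\mu T)(n)$ wherever $\mu(n)\neq0$. Then $\mu$ is a multiple of $\pi$. In particular, $\mu=0$ if it vanishes at one state.
\end{lemma}
\begin{proof}
We have $|\mu|\leq|\mu|T$ at every state. The two sides have the same sum, so they are equal. By irreducibility, $\mu$ vanishes everywhere or nowhere. In the second case $\mu=\mu T$, and the same argument applied to $\mu-\lambda\pi$, with $\lambda=\mu(0,0)/\pi(0,0)$, gives $\mu=\lambda\pi$.
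\end{proof}

For summable $\mu$, the sum $\sum_n\mu(n)x^{n_1}y^{n_2}R_n(x,y)$ is $xy$ times the generating function of $\mu-\mu T$. Splitting it over the four regions, we see that $\mu=\mu T$ is equivalent to
\begin{equation}\label{fun}
\Phi(x,y)+x^{N_1}y^{N_2}R(x,y)g(x,y)=0,
\end{equation}
where
\[
\Phi=\Phi_a+x^{N_1}\sum_{k<N_2}y^kR_{(N_1,k)}\,g_k(x)+y^{N_2}\sum_{k<N_1}x^kR_{(k,N_2)}\,h_k(y),
\qquad \Phi_a=\sum_{n\in S_a}w_nx^{n_1}y^{n_2}R_n .
\]

\paragraph{Region $S_b$.} Equation \eqref{fun} forces $\Phi$ to be divisible by $y^{N_2}$. We always have $\Phi(x,0)=0$, since no step leaves $S$. Write $R_{(N_1,k)}=-a_k(x)y^2+b_k(x)y-c_k(x)$ and extract the coefficients of $y,\dots,y^{N_2-1}$. Divisibility by $y^{N_2}$ is then equivalent to
\begin{equation}\label{mat}
-a_{k-1}g_{k-1}+b_kg_k-c_{k+1}g_{k+1}=-x^{-N_1}[y^{k+1}]\Phi_a,\qquad 0\leq k\leq N_2-2,
\end{equation}
where the first term is absent for $k=0$. Move $f=g_{N_2-1}$ to the right-hand side. This gives a matrix equation for $(g_0,\dots,g_{N_2-2})$ with a tridiagonal polynomial matrix $\mathbf K(x)$.

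We have $\det\mathbf K\not\equiv0$. Otherwise $\mathbf K$ has a non-zero null vector with polynomial entries. Their coefficients define a finitely supported $\mu\neq0$ in the rows $n_2\leq N_2-2$ of $S_b$, and $\mu=\mu T$ holds at all states with $n_2\leq N_2-2$. This contradicts Lemma \ref{uniq}.

\paragraph{Region $S_c$.} In the same way, divisibility of $\Phi$ by $x^{N_1}$ is a non-singular matrix equation for $(h_0,\dots,h_{N_1-2})$. By Cramer's rule, the two equations are equivalent to
\begin{equation}\label{elim}
g_k(x)=e_k(x)f(x)+t_k(x),\qquad h_k(y)=\tilde e_k(y)\tilde f(y)+\tilde t_k(y).
\end{equation}
All the coefficients are rational functions. The $e_k,\tilde e_k$ do not depend on $w$, and the $t_k,\tilde t_k$ are linear in $w$.

\paragraph{Region $S_d$.} Substituting \eqref{elim} in $\Phi$ gives
\begin{equation}\label{ABC}
\Phi=A(x,y)f(x)+B(x,y)\tilde f(y)+C(x,y),\qquad C=\sum_{n\in S_a}w_nC_n(x,y),
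\end{equation}
with known rational functions $A,B,C_n$. Their denominators are products of a polynomial in $x$ and a polynomial in $y$. For $\mu=\pi$, equation \eqref{fun} determines $g$ from $\Phi$, and shows that $\Phi$ vanishes at the zeros of $R$ with $|x|,|y|\leq1$. Part (i) of the theorem is proved.

\begin{remark}
In \cite{dim}, the row equations are solved as a triangular system with $g_0$ as the free function. This needs $c_k\not\equiv0$ for all $k\geq1$. When that condition and its mirror image hold, everything below is valid without change for $f=g_0$, $\tilde f=h_0$.
\end{remark}

\subsection{Kernel analysis}\label{ker}
Write $R=xy(1-P)=-a(x)y^2+b(x)y-c(x)$, where $P=\sum p_{i,j}x^iy^j$. The polynomials $a,c$ have non-negative coefficients, $c\not\equiv0$ by (B), and $b=(1-p_{0,0})x-p_{1,0}x^2-p_{-1,0}$. Let $D(x)=b^2-4ac$, and let $\tilde D(y)$ be the corresponding discriminant with $x$ and $y$ interchanged. The partial derivatives of $R$ satisfy
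\begin{equation}\label{disc}
R_y^2=D(x),\qquad R_x^2=\tilde D(y),\qquad y\,(b+R_y)=2c\qquad\text{on }R=0 .
\end{equation}

The function $P$ is convex in $(\log x,\log y)$, so $U=\{(x,y)\in(0,\infty)^2:P<1\}$ is connected. By (A), $U$ contains a point $(\rho_1,\rho_2)$ with $\rho_1,\rho_2>1$. By convexity, it contains all the pairs $(r_1,r_2)=(\rho_1^\theta,\rho_2^\theta)$, $0<\theta\leq1$. We call these pairs \textit{admissible}. We count $\infty$ as a zero of $D$ of order $4-\deg D$.

\begin{lemma}\label{branch}
Two zeros of $D$ are the ends of an interval $I=[x_1,x_2]\subset[-1,1]$. The other two are the ends of a closed arc $I'$ of $\mathbb{R}\cup\{\infty\}$ lying in $|x|>\rho_1$. Either arc may be a single point, and $D>0$ on the rest of $\mathbb{R}$. The gap containing $\rho_1$ is an interval $(x_2,x_3)\subset(0,\infty)$, on which $b>0$.

The same holds for $\tilde D$, with arcs $J,J'$ and gap $(y_2,y_3)$. Moreover, $U\subset(x_2,x_3)\times(y_2,y_3)$.
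\end{lemma}
\begin{proof}
If $(x,y)\in U$, then $b>ay+c/y\geq2\sqrt{ac}$, so $D(x)>0$. Also $D(-x)>0$, since $|b(-x)|\geq b(x)$ and $|a(-x)c(-x)|\leq a(x)c(x)$. Hence $D(\pm r_1)>0$ for every admissible pair.

As $b(0)\leq0<b(r_1)$, the polynomial $b$ has a zero in $[0,r_1)$, and there $D=-4ac\leq0$. So $D$ has at least two zeros in $(-r_1,r_1)$, counted with multiplicity, and the largest is non-negative. The same argument for the mirrored steps $p_{-i,j}$ gives two such zeros of $x^4D(1/x)$ in $(-1/r_1,1/r_1)$. This accounts for all four zeros. Taking $\theta\to0$ and $\theta=1$ locates $I$ and $I'$.

Finally, $b(\rho_1)>0$, and $b$ cannot vanish at a positive point where $D>0$. The last claim holds because $U$ is connected.
\end{proof}

We next choose a base point on the curve. If $E_x<0$ and $E_y<0$, the point $(1,1)$ will do.

\begin{lemma}\label{base}
There is $(x_*,y_*)\in(x_2,x_3)\times(y_2,y_3)$, with $x_*+y_*\leq2$, at which $R=0$, $R_x>0$ and $R_y>0$.
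\end{lemma}
\begin{proof}
The set $\{x,y>0:\ P\leq1,\ x+y\leq2\}$ contains $(1,1)$, and on it each term $p_{i,j}x^iy^j$ is at most $1$. We use the steps given by (B). The step with $i+j<0$ keeps $\max(x,y)$ away from $0$. The steps with $i<0$ and $j<0$ then keep the other coordinate away from $0$. So the set is compact, and $x+y$ attains its minimum over $\{P\leq1\}$ at some $(x_*,y_*)$.

At this point $P=1$. The gradient of $P$ is non-zero there, by convexity and since $U\neq\emptyset$. Lagrange's condition gives $P_x=P_y<0$, that is, $R_x=R_y>0$. Thus $(x_*,y_*+\varepsilon)$ and $(x_*+\varepsilon,y_*)$ lie in $U$ for small $\varepsilon>0$, which locates $x_*$ and $y_*$.
\end{proof}

Define $x(u)$ and $y(u)$ by inverting the integrals
\begin{equation}\label{sc}
u=\int_{x_*}^{x}\frac{d\zeta}{\sqrt{D(\zeta)}},\qquad u=-\int_{y_*}^{y}\frac{d\zeta}{\sqrt{\tilde D(\zeta)}},
\end{equation}
with square roots positive at the base point. These integrals map the half-planes $\im x>0$ and $\im y<0$ onto rectangles, of heights $\tau$ and $\tilde\tau$ say (Appendix \ref{app}). By reflection, $x(u)$ and $y(u)$ are meromorphic on $\mathbb{C}$, with periods $2\ii\tau$ and $2\ii\tilde\tau$. Modulo these periods, they give conformal bijections
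\[
x:\ \Sigma_x=\{\alpha<\re u<\alpha'\}\to\sph\setminus(I\cup I'),\qquad
y:\ \Sigma_y=\{\beta'<\re u<\beta\}\to\sph\setminus(J\cup J').
\]
Both strips contain $0$. The sides $\alpha,\alpha',\beta,\beta'$ correspond to $I,I',J,J'$, and a side lies at infinity when its arc is a point.

\begin{lemma}\label{rect}
\begin{enumerate}
\item[(a)] $R(x(u),y(u))\equiv0$, and $\tau=\tilde\tau$.
\item[(b)] On $\Sigma_x\cup\Sigma_y$ we have $x(u)\notin I'$ and $y(u)\notin J'$. Moreover, $\Sigma_x\cap\Sigma_y$ is the strip $\Sigma=\{\alpha<\re u<\beta\}$.
\item[(c)] Let $(r_1,r_2)$ be admissible, $u\in\Sigma_x$ and $|x(u)|=r_1$. Then $|y(u)|<r_2$, and $y(u)$ is a simple zero of $R(x(u),\cdot)$ and its only zero in $|y|\leq r_2$. The same holds with the two coordinates interchanged.
\item[(d)] On $\Sigma$ we have $\min(|x(u)|,|y(u)|)\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The local solution of $x'=R_y$, $y'=-R_x$ starting at $(x_*,y_*)$ stays on $R=0$. By \eqref{disc} and Lemma \ref{base}, it satisfies $x'=D(x)^{1/2}$ and $y'=-\tilde D(y)^{1/2}$, so it is $(x(u),y(u))$. The identities $R=0$, $x'=R_y$, $y'=-R_x$ therefore hold on $\mathbb{C}$.

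Take $u\in\Sigma_x\cap\Sigma_y$ with $\im u=\tau$ and with $x(u),y(u)$ finite. Then $x(u)$ is real and $D(x(u))>0$, so $y(u)$ is real. This forces $\tau\in\tilde\tau\mathbb{Z}$. By symmetry, $\tau=\tilde\tau$.

(b) For real $u\in\Sigma_x$ we have $x\in(x_2,x_3)$ and $R_y=x'>0$. By \eqref{disc}, $0<y<\infty$. Hence $(x,y+\varepsilon)\in U$ for small $\varepsilon>0$, and so $y<y_3$. Now $y^{-1}(J')$ is a union of vertical lines, each with a real point where $y=y_3$. None of them can meet $\Sigma_x$, and in particular $\beta'\leq\alpha$. Symmetrically, $x^{-1}(I')$ misses $\Sigma_y$, and $\beta\leq\alpha'$.

(c) For $|x|=r_1$ and $|y|=r_2$ we have $|P|\leq P(r_1,r_2)<1$. So $R\neq0$ there, and by Rouch\'e's theorem $R(x,\cdot)$ has exactly one zero in $|y|<r_2$. By (a), $y(u)$ is a continuous function of $x(u)$ on the circle $|x|=r_1$, and its modulus is never $r_2$. It is therefore enough to look at $x=r_1$. There $y(u)$ is a positive zero at which the concave function $R(r_1,\cdot)$ increases. Since $R(r_1,r_2)>0$, we get $y(u)<r_2$.

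(d) The function $\min\big(\log|x|/\log\rho_1,\ \log|y|/\log\rho_2\big)$ is continuous from $\Sigma$ to $[-\infty,\infty]$. By (c), it takes no value in $(0,1]$. It is non-positive at $u=0$, since $x_*+y_*\leq2$. Hence it is non-positive on $\Sigma$.
\end{proof}

The two rectangles thus intersect in a third one, $\{\alpha<\re u<\beta,\ 0<\im u<\tau\}$. Let $z(u)$ map it conformally onto the upper half-plane, and let $\Lambda_1,\Lambda_2$ be the images of its left and right sides. We choose $z$ so that $\Lambda_1$ lies in $|z|<1$ and $\Lambda_2$ in $|z|>1$; explicit formulas are given in Appendix \ref{app}. By reflection, $z$ identifies $\Sigma/2\ii\tau\mathbb{Z}$ with
\[
\Omega=\sph\setminus(\Lambda_1\cup\Lambda_2).
\]
Define $X$ and $Y$ on $\Omega$ by
\begin{equation}\label{XY}
X(z(u))=x(u),\qquad Y(z(u))=y(u).
\end{equation}
The function $X$ maps the upper half-plane conformally into itself, with real boundary values off $\Lambda_2$. By Schwarz reflection, it is meromorphic and univalent on $\sph\setminus\Lambda_2$, and $X(\Lambda_1)=I$. Likewise, $Y$ is meromorphic and univalent on $\sph\setminus\Lambda_1$, and $Y(\Lambda_2)=J$. On $\Omega$, which contains the unit circle, we have $R(X,Y)=0$.

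\subsection{Solution of the functional equation}\label{solu}
Substituting $x(u),y(u)$ makes $A,B,C$ meromorphic functions of $u\in\mathbb{C}$, with period $2\ii\tau$. We also regard them as functions of $z\in\Omega$. The relation to be solved is
\begin{equation}\label{rel}
A\,f(X)+B\,\tilde f(Y)+C=0\qquad\text{on }\Omega .
\end{equation}
We first show that it loses no information.

\begin{lemma}\label{suff}
Let $w\in\mathbb{C}^{S_a}$, and let $f,\tilde f$ be meromorphic on $\sph\setminus I'$ and $\sph\setminus J'$, respectively, and satisfy \eqref{rel}. Suppose that the functions $g_k,h_k$ in \eqref{elim} have no poles in the closed unit disc. Then $w,g_k,h_k$ are those attached to a multiple of $\pi$.
\end{lemma}
\begin{proof}
The function $\Phi$ is holomorphic near the closed bidisc $|x|\leq r_1$, $|y|\leq r_2$, for some admissible pair. By \eqref{elim}, it is divisible by $x^{N_1}$ and by $y^{N_2}$. Write $\Phi=-x^{N_1}y^{N_2}\Phi_0$. By Lemma \ref{rect}(b) and the identity theorem, \eqref{rel} extends from $\Sigma$ to $\Sigma_x\cup\Sigma_y$. So $\Phi_0$ vanishes at the points $(x(u),y(u))$ of the bidisc with $u\in\Sigma_x\cup\Sigma_y$.

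Expand $g=\Phi_0/R$ in an absolutely convergent Laurent series on the torus $|x|=r_1$, $|y|=r_2$. For fixed $x$ with $|x|=r_1$, Lemma \ref{rect}(c) shows that $g$ is holomorphic in $|y|\leq r_2$. Hence no negative powers of $y$ occur, and by symmetry none of $x$. Since $r_1,r_2>1$, the coefficients of $g$ are summable. Thus $w,g_k,h_k,g$ define a summable $\mu$ that satisfies \eqref{fun}, and Lemma \ref{uniq} applies.
\end{proof}

It follows that $A\not\equiv0$ on $\Omega$. Otherwise take $w=0$, $\tilde f=0$, and let $f$ be a common denominator of the $e_k$. The lemma would give a non-zero multiple of $\pi$ that vanishes on $S_a$. In the same way, $B\not\equiv0$.

\paragraph{The Riemann problem.} By \eqref{disc}, each of $A,B,C_n$ and their ratios has the form $\sigma_1(X)+\sigma_2(X)\sqrt{D(X)}$, with $\sigma_1,\sigma_2$ rational. In particular, the zeros of $A,B$ and the poles of $A,B,C_n$ form a finite subset of $\Omega$. Multiplying $z$ by a positive constant close to $1$, we may assume that this set misses the unit circle.

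Since $X$ is meromorphic on $|z|\leq1$, the same representation gives a polynomial $q_1$, with all its zeros in $|z|<1$, such that
\[
q_1B/A\ \text{ and all }\ q_1C_n/A\ \text{ are bounded on }\{|z|\leq1\}\setminus\Lambda_1 .
\]
Symmetrically, choose $q_2$, with all its zeros in the open unit disc, such that $q_2(1/z)A/B$ and all $q_2(1/z)C_n/B$ are bounded on $\{|z|\geq1\}\setminus\Lambda_2$.

The problem is to find $F^+$ holomorphic on $|z|\leq1$ and $F^-$ holomorphic on $|z|\geq1$ such that
\begin{equation}\label{rp}
F^+=GF^-+\gamma\quad\text{on }|z|=1,\qquad
G=-\frac{q_1(z)B}{q_2(1/z)A},\qquad \gamma=-\frac{q_1(z)C}{A}.
\end{equation}
Both $G$ and $\gamma$ are holomorphic near the circle, and $G$ has no zero on it. The index $\chi$ is the winding number of $G$. Multiplying $q_1$ by a power of $z$, we may assume that $\chi\geq0$.

The solution is classical \cite{gak}. For $\varphi$ holomorphic near the circle, let $\mathcal C^+\varphi$ and $\mathcal C^-\varphi$ denote the integral $\frac1{2\pi\ii}\oint_{|\zeta|=1}\frac{\varphi(\zeta)\,d\zeta}{\zeta-z}$ for $|z|<1$ and $|z|>1$, respectively. By Laurent expansion, both extend across the circle, and $\mathcal C^+\varphi-\mathcal C^-\varphi=\varphi$. Put
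\[
\Gamma^\pm=\mathcal C^\pm\log(z^{-\chi}G),\qquad \Theta^\pm=\mathcal C^\pm\big(\gamma e^{-\Gamma^+}\big).
\]
Then \eqref{rp} reads $F^+e^{-\Gamma^+}-\Theta^+=z^\chi F^-e^{-\Gamma^-}-\Theta^-$. By Liouville's theorem, its solutions are exactly
\begin{equation}\label{sol}
F^+=e^{\Gamma^+}(\Theta^++\Pi),\qquad F^-=z^{-\chi}e^{\Gamma^-}(\Theta^-+\Pi),
\end{equation}
where $\Pi$ is a polynomial of degree at most $\chi$. They depend linearly on $(w,\Pi)$.

The next two lemmas pass from $\pi$ to this problem, and back to the variables $x,y$.

\begin{lemma}\label{nec}
Let $w,f,\tilde f$ be attached to $\pi$. Then \eqref{rp} has a solution with $F^+=q_1f(X)$ where $|X|<1$, and $F^-=q_2(1/z)\tilde f(Y)$ where $|Y|<1$.
\end{lemma}
\begin{proof}
Since $X(\Lambda_1)\subset[-1,1]$, the open set $\{|X|>1\}$ lies in $\Omega$. On it $|Y|<1$, by Lemma \ref{rect}(d) and the open mapping theorem. We may therefore define, on $\sph\setminus\Lambda_2$,
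\[
F=f(X)\ \text{ if }|X|\leq1,\qquad F=-\big(B\tilde f(Y)+C\big)/A\ \text{ if }|X|>1 .
\]
Define $H$ symmetrically on $\sph\setminus\Lambda_1$. Then $AF+BH+C=0$ on $\Omega$, outside a finite set. Indeed, this follows from \eqref{fun} and \eqref{ABC} where $|X|,|Y|\leq1$, and from the definitions elsewhere.

At a point of $\Omega$ with $|X|=1$ we have $|Y|\leq1$, by continuity. So, outside a finite set, the two formulas for $F$ match continuously along the analytic arcs $|X|=1$; at most two points of these arcs lie on $\Lambda_1$. By Morera's theorem, $F$ is holomorphic outside a finite set.

The functions $f,\tilde f$ are bounded on the closed unit disc. By the choice of $q_1$, the product $F^+=q_1F$ is bounded near $|z|\leq1$, so its singularities there are removable. The same argument applies to $F^-=q_2(1/z)H$ on $|z|\geq1$, and \eqref{rp} holds.
\end{proof}

\begin{lemma}\label{cont}
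For any $w$ and any solution of \eqref{rp}, there are unique meromorphic functions $f$ on $\sph\setminus I'$ and $\tilde f$ on $\sph\setminus J'$ that satisfy \eqref{Fpm}. They also satisfy \eqref{rel}.
\end{lemma}
\begin{proof}
Put $F=F^+/q_1$ and $H=F^-/q_2(1/z)$. The relation $AF+BH+C=0$ holds near the unit circle. It continues $F$ meromorphically to $\sph\setminus\Lambda_2$, and $H$ to $\sph\setminus\Lambda_1$.

Now regard $F,H$ as $2\ii\tau$-periodic functions of $u\in\Sigma$. By the same relation, each extends to any wider strip to which the other does. Let $s<\re u<s'$ be the widest strip to which they extend meromorphically. We claim that it is $\mathbb{C}$.

If $s$ is finite, so is $\alpha$. Since $z(2\alpha-u)=z(u)$, the function $F$ is meromorphic across $\re u=\alpha$ and satisfies $F(2\alpha-u)=F(u)$. By maximality, $s\leq2\alpha-s'$; in particular $s'$ is finite. Likewise, if $s'$ is finite, the symmetry $H(2\beta-u)=H(u)$ gives $s'\geq2\beta-s$, and $s$ is finite. In either case $2\beta\leq s+s'\leq2\alpha$, which is absurd. The claim follows.

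We can now define $f$ on $\sph\setminus(I\cup I')$ by $f(x(u))=F(u)$, $u\in\Sigma_x$. On $X(\Omega)$ it equals $F\circ X^{-1}$, which is meromorphic near $I$. So $f$ extends to $\sph\setminus I'$. The function $\tilde f$ is constructed in the same way. Uniqueness follows from the identity theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (i) was proved in subsection \ref{gen}.

For (ii), apply Lemma \ref{cont} to the solution in Lemma \ref{nec}. The open set $X(\{|z|<1\})$ contains $I$, so it meets $|x|<1$. The resulting $f$ is therefore a meromorphic continuation of the generating function $g_{N_2-1}$ of $\pi$, and similarly for $\tilde f$. This proves (ii). Let $(w_\pi,\Pi_\pi)$ be the parameters of this solution in \eqref{sol}.

For (iii), Lemma \ref{cont} and \eqref{elim} give a linear map from the parameters $(w,\Pi)$ to functions $g_k,h_k$ meromorphic near the closed unit disc. The images of a basis have finitely many poles in that disc. Equating the principal parts at these points to zero is a finite homogeneous linear system. It is satisfied by $(w_\pi,\Pi_\pi)$, because the generating functions of $\pi$ are bounded.

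Conversely, by Lemma \ref{suff}, any solution yields the vector $w$ and the function $f$ of $\lambda\pi$, for some $\lambda\in\mathbb{C}$. Since $w$ and $f$ determine $\Pi$ through \eqref{Fpm} and \eqref{sol}, that solution is $\lambda(w_\pi,\Pi_\pi)$. Finally, $\lambda=1$ is the linear condition
\begin{equation}\label{norm}
\sum_{n\in S_a}w_n+\sum_{k<N_2}g_k(1)+\sum_{k<N_1}h_k(1)+g(1,1)=1 .
\end{equation}
Here $g(1,1)$ is found by differentiating \eqref{fun} at $(1,1)$. This gives $E_xg(1,1)=\Phi_x(1,1)$ and $E_yg(1,1)=\Phi_y(1,1)$, and one of the drifts is non-zero by (A).
\end{proof}

\section{Conclusion}
For irreducible, positive recurrent walks satisfying (A) and (B), the reduction of \cite{dim} follows from the conformal map of a rectangle and the uniqueness of the stationary distribution. The resulting Riemann problem lies on the unit circle, and its linear system has a unique normalized solution. Walks with zero drift in $S_d$, and the degenerate step sets excluded by (B), are outside both this proof and that of \cite{dim}.

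\appendix
\section{Overview of the mapping facts used in this paper}\label{app}
The following facts are classical; see \cite[Chapters V and VI]{neh}. A \textit{rectangle} is a set $\{s<\re u<s',\ 0<\im u<\tau\}$, with $\tau$ finite and $-\infty\leq s<s'\leq\infty$. A side at infinity counts as one boundary point.

\paragraph{The Schwarz--Christoffel formula.} Let $D$ be as in Lemma \ref{branch}. The first integral in \eqref{sc} maps the upper half-plane conformally onto a rectangle, and extends to a homeomorphism of the boundaries. It sends $(x_2,x_3)$ to the base, $I$ to the left side and $I'$ to the right side. A side is at infinity exactly when its arc is a point. Indeed, a real M\"obius substitution turns the integrand into a constant multiple of
\[
\frac{d\zeta}{\sqrt{(1-\zeta^2)(1-\kappa^2\zeta^2)}}\quad(0<\kappa<1),\qquad
\frac{d\zeta}{\sqrt{\zeta^2-1}}\qquad\text{or}\qquad\frac{d\zeta}{\zeta},
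\]
according as none, one or both of the arcs are points. The inverse functions are $\operatorname{sn}$, $\cosh$ and $\exp$.

\paragraph{Schwarz reflection.} Let $\varphi$ map a rectangle conformally onto the upper or lower half-plane. Then $\varphi$ extends meromorphically to $\mathbb{C}$, with the following properties.
\begin{itemize}
\item It has period $2\ii\tau$. If $s$ is finite then $\varphi(2s-u)=\varphi(u)$, and likewise for $s'$.
\item It maps the strip $s<\re u<s'$, taken modulo $2\ii\tau$, conformally onto the complement in $\sph$ of the two arcs that correspond to the vertical sides. In this strip, $\varphi(u)\in\mathbb{R}\cup\{\infty\}$ exactly when $\im u\in\tau\mathbb{Z}$.
\item The preimage of either arc consists of the vertical line through the corresponding side and its images under the above symmetries. It is empty if that side is at infinity.
\end{itemize}

\paragraph{The function $z(u)$.} The proof does not use a formula for $z$, but one is available. If $\alpha$ and $\beta$ are finite, choose the modulus $\kappa$ whose complete elliptic integrals satisfy $K'/K=2(\beta-\alpha)/\tau$, and take
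\[
z(u)=\sqrt\kappa\,\operatorname{sn}\big(K+2\ii K(u-\alpha)/\tau;\ \kappa\big).
\]
If only $\alpha$ is finite, take $z=\frac12\cosh(\pi(u-\alpha)/\tau)$. If only $\beta$ is finite, take $z=2/\cosh(\pi(\beta-u)/\tau)$. If neither is finite, take $z=e^{\pi u/\tau}$.

\end{document}
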